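# A SHORT PROOF OF THE TOTAL DUAL INTEGRALITY OF MATCHING FOREST CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider a mixed graph $G=(V,E,A)$, and regard both ends of an undirected edge as its heads. A *matching forest* is a set of edges that contains no circuit (ignoring directions) and in which no two edges share a head.

Giles described the convex hull of the matching forests by a system of linear inequalities, and Schrijver proved that this system is totally dual integral.

We give a short, self-contained proof of both theorems, including the existence of a laminar integer optimum dual solution for integer weights. Once the weights have been reduced so that every vertex is a root of some optimum matching forest, the directed edges can be replaced by undirected triangles. The remaining dual variables are then read off from connected components.

## 1. Introduction

Matching forests, introduced by Giles [5], generalize both matchings and branchings. Giles determined their convex hull by means of an algorithm. Schrijver [12] (see also [13, Chapter 59]) showed that Giles' system is totally dual integral, which extends the theorem of Cunningham and Marsh [1] on Edmonds' matching constraints [2].

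Schrijver's proof starts from Edmonds' theorem on disjoint branchings [3]. It derives a lemma on root sets and exchange theorems for branchings and for matching forests, and applies these to a matching forest chosen under a succession of extremal conditions. This exchange method was developed further by Takazawa [14], [15] and by Király and Yokoi [6], for delta-matroids and equitable partitions. We know of no earlier proof of the total dual integrality that avoids it.

The proof below uses neither the disjoint branchings theorem nor an exchange theorem for branchings or matching forests. It also does not assume the results of Giles or of Cunningham and Marsh. It shares with [12] the first step, a reduction to the case where each vertex is a root of some optimum matching forest. Schrijver observed that each directed edge then lies on a directed circuit. Our starting point is that it is a *lightest* edge of such a circuit. As a consequence, optimum branchings can be found greedily, and the directed edges can be replaced by a forest whose edges may be used in either direction. What remains is an ordinary matching problem, which a second greedy argument solves. (For maximum cardinality, a different reduction to matching is given in [12, Section 4].)

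We now fix terminology and state the inequalities.

In a *mixed graph* $G=(V,E,A)$, the set $E$ consists of undirected edges and $A$ of directed edges, called *arcs*. Graphs are finite and loopless, and may have parallel edges. The *head* of an arc $(u,v)$ is $v$, and an undirected edge $uv$ has the two heads $u$ and $v$. Unless called directed, circuits are taken in the underlying undirected graph. The same applies to forests and components, and we identify a component with its vertex set.

A *matching forest* is a forest $F\subseteq E\cup A$ in which no two edges share a head. Its *roots* are the vertices that are not a head of any edge of $F$. The matching forests contained in $E$ are the *matchings*, and those contained in $A$ are the *branchings*. A matching $M$ is said to *miss* its roots, and $VM$ denotes the set of vertices it covers. Note that:

(1) if no two edges of a circuit share a head, then it is a directed circuit consisting of arcs.

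Indeed, a circuit has equally many vertices and edges. So each of its edges has just one head, and each of its vertices is the head of just one of them. It follows that:

(2) the matching forests are the sets $M\cup B$, where $M$ is a matching and $B$ is a branching with no head in $VM$.

Let $\delta^{\rm head}(v)$ be the set of edges having $v$ as a head. A *subpartition* $\mathcal L$ is a family of disjoint nonempty subsets of $V$, its *classes*. Let $\gamma(\mathcal L)$ consist of the undirected edges with both ends in $\cup\mathcal L$ and the arcs with both ends in one class. Write $\Lambda$ for the set of subpartitions with an odd number of classes. Giles' system is:

$$
\begin{array}{lll}
\text{(i)} & x(e)\ge 0 & (e\in E\cup A),\\
\text{(ii)} & x(\delta^{\rm head}(v))\le 1 & (v\in V),\\
\text{(iii)} & x(\gamma(\mathcal L))\le \lfloor |\cup\mathcal L|-\tfrac12|\mathcal L|\rfloor & (\mathcal L\in\Lambda).
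\end{array}
\tag{3}
$$

The incidence vector $\chi^F$ of a matching forest $F$ clearly satisfies (i) and (ii). It also satisfies (iii), whatever the parity of $|\mathcal L|$. For let $F\cap\gamma(\mathcal L)$ have $m$ undirected edges and $b$ arcs. Counting heads gives $2m+b\le|\cup\mathcal L|$. As $F$ is a forest, $b\le|\cup\mathcal L|-|\mathcal L|$. Now add these inequalities, divide by 2, and round down.

The system is *totally dual integral* if, for each integer vector $w$, the dual of the problem of maximizing $w^Tx$ over (3) has an integer optimum solution.

## 2. A greedy property of matchings and branchings

Let the edges of $G$ have integer weights $w$. We write $\nu(G,w)$, or just $\nu(G)$, for the maximum weight of a matching forest, and call a matching forest of that weight *optimum*. We call $G$ *critical* if all weights are positive and each vertex is a root of some optimum matching forest. These terms apply in particular to undirected graphs.

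For an edge set $X$ and an integer $t\ge1$, put
$$X_t:=\{e\in X\mid w(e)\ge t\},\qquad G_t:=(V,E_t,A_t).$$
If the weights are positive, then

$$w(X)=\sum_{t\ge1}|X_t|.\tag{4}$$

The first lemma is a weighted form of Gallai's lemma [4], and we claim no novelty for its statement. Its proof combines the usual alternating path argument (cf. [9], [11]) with the device of adding edges until components become complete, from Lovász's proof of Tutte's theorem [8].

**Lemma 1.** *Let $H$ be a critical undirected graph, and let $\mathcal C_t$ be the set of components of $H_t$. Then each $C\in\mathcal C_t$ has odd size, and*
$$\nu(H)=\sum_{t\ge1}\sum_{C\in\mathcal C_t}\lfloor\tfrac12|C|\rfloor .$$

**Proof.** Suppose that in some $H_t$ two distinct nonadjacent vertices $u,v$ have a common neighbour $s$. We claim that

(5) $\quad w(M)+t\le\nu(H)$ for each matching $M$ missing $u$ and $v$.

Take an optimum matching $N$ missing $s$. Each of $s,u,v$ has degree at most one in $M\triangle N$. So the component of $M\triangle N$ containing $s$ is a path (possibly without edges) that starts at $s$ and avoids at least one of $u,v$, say $u$. Interchanging $M$ and $N$ on this path gives matchings $M'$ and $N'$, where $M'$ misses $s$ and $u$. Since $w(N')\le w(N)$, we have $w(M')\ge w(M)$. As $M'$ can be extended by an edge $su$ of weight at least $t$, (5) follows.

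By (5), adding a new edge $uv$ of weight $t$ does not change $\nu(H)$, and so keeps $H$ critical. It changes none of the sets $\mathcal C_1,\mathcal C_2,\dots$ either. After finitely many such additions, we may therefore assume that each component of each $H_t$ is a clique of $H_t$.

Any matching $M$ satisfies:

(6) $\quad M_t$ has at most $\lfloor\frac12|C|\rfloor$ edges in $C$, for all $t\ge 1$ and $C\in\mathcal C_t$.

Choose $M$ greedily, scanning the edges in order of nonincreasing weight. Then each $M_t$ is an inclusionwise maximal matching in $H_t$. As the components are cliques, $M$ attains all bounds in (6). By (4) this gives the formula, and shows that every optimum matching attains all bounds in (6). Since some optimum matching misses a vertex of $C$, the size of $C$ is odd. ∎

The second lemma gives a condition under which Prim's spanning tree method [10] works in a directed graph.

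**Lemma 2.** *Let $D=(V,A)$ be a directed graph with positive integer weights, and let $\mathcal K_t$ be the set of components of $D_t$. Suppose that, for each $t\ge1$, each $K\in\mathcal K_t$ is strongly connected in $D_t$. Then for each $R\subseteq V$, the maximum weight of a branching with no head in $R$ is*

$$\beta(R):=\sum_{t\ge1}\sum_{K\in\mathcal K_t}\bigl(|K|-\max\{1,|K\cap R|\}\bigr).\tag{7}$$

**Proof.** Such a branching has at most $\min\{|K|-1,|K\setminus R|\}$ arcs in $K$. So by (4) its weight is at most $\beta(R)$.

For the converse, start with $S:=R$ and $B:=\emptyset$, and repeat the following until $S=V$. If some arc leaves $S$, add a heaviest such arc to $B$ and its head to $S$. Otherwise add any vertex of $V\setminus S$ to $S$. The result is a branching $B$ with no head in $R$.

Let $K\in\mathcal K_t$, and suppose that $v\in K$ is added at a moment when $S$ already meets $K$. By strong connectivity, some arc of $A_t$ leaves $S$ at that moment. So $v$ is added as the head of an arc of $A_t$, and this arc lies in the component $K$. There are $|K|-\max\{1,|K\cap R|\}$ such vertices $v$. Hence $w(B)\ge\beta(R)$, by (4). ∎

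What we need from (7) is that it depends only on $R$ and the partitions $\mathcal K_t$.

## 3. Total dual integrality of Giles' constraints

An integer dual solution for $w:E\cup A\to\mathbb Z$ consists of functions $y:V\to\mathbb Z_+$ and $z:\Lambda\to\mathbb Z_+$ with

$$\sum_{v\in V}y(v)\chi^{\delta^{\rm head}(v)}+\sum_{\mathcal L\in\Lambda}z(\mathcal L)\chi^{\gamma(\mathcal L)}\ge w.\tag{8}$$

We look for one that satisfies

$$y(V)+\sum_{\mathcal L\in\Lambda}z(\mathcal L)\lfloor|\cup\mathcal L|-\tfrac12|\mathcal L|\rfloor=\nu(G,w).\tag{9}$$

By weak duality, such a solution is optimum, and the maximum of $w^Tx$ over (3) is attained by a matching forest. So the second assertion of the theorem follows from the first.

**Theorem** (Schrijver [12]). *For each mixed graph $G=(V,E,A)$ and each $w:E\cup A\to\mathbb Z$, there are nonnegative integer $y,z$ satisfying (8) and (9). Hence (3) is totally dual integral and determines the convex hull of the incidence vectors of the matching forests.*

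**Proof.** We use induction on the nonnegative integer $\nu(G,w)$.

Suppose that some vertex $v$ is a root of no optimum matching forest, and put $w':=w-\chi^{\delta^{\rm head}(v)}$. Each optimum matching forest loses one unit of weight, and all others already weigh at most $\nu(G,w)-1$. So $\nu(G,w')=\nu(G,w)-1$. Take $y,z$ for $w'$ by induction, and increase $y(v)$ by 1.

We may thus assume that each vertex is a root of some optimum matching forest. Deleting the edges of weight at most 0 preserves this property and the value of $\nu$, and (8) holds on these edges automatically. So we may assume that $G$ is critical. Then:

(10) for each $t\ge 1$, each component of $(V,A_t)$ is strongly connected in $(V,A_t)$.

Indeed, let $a\in A_t$, and let $F$ be an optimum matching forest having the head of $a$ as a root. The set $F\cup\{a\}$ is heavier than $F$, and no two of its edges share a head. So it contains a circuit $Q$. This circuit is unique and contains $a$, and by (1) it is directed. For each arc $f$ of $Q$, the set $(F\cup\{a\})\setminus\{f\}$ is a matching forest, whence $w(f)\ge w(a)\ge t$. Thus each arc of $A_t$ lies on a directed circuit in $A_t$, proving (10).

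*Replacing the arcs by a forest.* Choose a forest $T\subseteq A$ by Kruskal's rule [7]: scan the arcs in order of nonincreasing weight, and keep an arc unless it forms a circuit with arcs kept earlier. Then $(V,T_t)$ and $(V,A_t)$ have the same components for each $t$. Let $T^*$ arise from $T$ by adding a reversed copy of each arc, of the same weight, and put $G^*:=(V,E,T^*)$. Then:

(11) $\quad G^*$ is critical and $\nu(G^*)=\nu(G)$.

To see this, note that Lemma 2 applies to both $(V,A)$ and $(V,T^*)$, with the same function $\beta$. So by (2), in both $G$ and $G^*$ the maximum weight of a matching forest is the maximum of $w(M)+\beta(VM)$ over all matchings $M\subseteq E$. Likewise, in both graphs the maximum weight of a matching forest having $v$ as a root is the maximum of $w(M)+\beta(VM\cup\{v\})$ over all matchings $M\subseteq E$ missing $v$. This gives (11).

*Replacing the forest by triangles.* Construct an undirected graph $H$ from $(V,E)$ as follows. For each $a=(u,v)\in T$, add a new vertex $p_a$ and three new edges $p_au$, $p_av$, $uv$, each of weight $w(a)$. Call the new edge $uv$ a *base*. Then:

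(12) $\quad H$ is critical and $\nu(H)=\nu(G)$.

For the proof, identify each arc $a=(u,v)$ of $T$ with $p_av$, and its reverse with $p_au$. As $T$ is a forest, each directed circuit of $G^*$ consists of an arc $a$ and its reverse, and these correspond to the two edges at $p_a$. So by (1), the matching forests of $G^*$ are exactly the matchings of $H$ that contain no base. Weights are preserved, and the roots are the missed vertices in $V$.

If a matching of $H$ contains the base $uv$ belonging to $a$, then it misses $p_a$, and $uv$ can be replaced by $p_au$ without changing the weight. With (11), it follows that $\nu(H)=\nu(G)$ and that each vertex in $V$ is missed by an optimum matching of $H$. To miss $p_a$, take an optimum matching missing $u$, and if it contains $p_av$, replace this edge by the base $uv$. This proves (12).

*Reading off the dual solution.* For a component $U$ of $G_t$, let $\mathcal L_{t,U}$ be the partition of $U$ into components of $(V,A_t)$. These are also components of the forest $(V,T_t)$, so $T_t$ has $|U|-|\mathcal L_{t,U}|$ arcs in $U$. The set $U$, together with the vertices $p_a$ for these arcs $a$, is a component of $H_t$ of size
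$$2|U|-|\mathcal L_{t,U}|.$$
All components of $H_t$ not obtained in this way are single vertices. Hence, by Lemma 1 and (12), each $|\mathcal L_{t,U}|$ is odd, and

$$\nu(G)=\sum_{t}\sum_{U}\lfloor|U|-\tfrac12|\mathcal L_{t,U}|\rfloor.\tag{13}$$

Here $t$ runs from 1 to the largest weight and $U$ over the components of $G_t$. (If $G$ has no edges, the sum is empty.)

Put $y:=0$, and let $z(\mathcal L)$ be the number of pairs $(t,U)$ in this sum with $\mathcal L_{t,U}=\mathcal L$. Then (13) is (9). For each edge $e$ and each $t=1,\dots,w(e)$, we have $e\in\gamma(\mathcal L_{t,U})$, where $U$ is the component of $G_t$ containing $e$. This gives (8). ∎

The dual solution found is also laminar in the sense of [12, (27)]. The induction step does not alter $z$, so the support of $z$ consists of the subpartitions $\mathcal L_{t,U}$ of one critical graph. Consider $\mathcal L_{t,U}$ and $\mathcal L_{t',U'}$ with $t\le t'$. As $G_{t'}$ is a subgraph of $G_t$, either $U\cap U'=\emptyset$, or each class of $\mathcal L_{t',U'}$ is contained in a class of $\mathcal L_{t,U}$.

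## 4. The maximum weight of a matching forest

The proof yields a min-max formula in which only the vertex variables have to be chosen. For $w:E\cup A\to\mathbb Z$, define
$$\varphi(w):=\sum_{t\ge1}\sum_U\lfloor|U|-\tfrac12|\mathcal L_{t,U}|\rfloor,$$
with $U$ and $\mathcal L_{t,U}$ as above. Single-vertex components contribute 0, so the sum is finite. Then for every mixed graph $G$ and all integer weights $w$,

$$\nu(G,w)=\min_{y:V\to\mathbb Z_+}\Bigl(y(V)+\varphi\bigl(w-\sum_{v\in V}y(v)\chi^{\delta^{\rm head}(v)}\bigr)\Bigr).\tag{14}$$

Indeed, (3)(iii) is valid for subpartitions of either parity, so $w'(F)\le\varphi(w')$ for each integer $w'$ and each matching forest $F$. With (3)(ii) this gives $\le$ in (14). By (13), equality holds for the function $y$ accumulated in the induction.
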